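\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\gest}{\ge_{\rm st}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Limits of Negative Dependence in\\ Knockout Tournaments with General Draws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a knockout tournament with $n=2^\ell\ge 4$ equally strong players and a completely random draw, the score vector $\bm S$ is known to be \emph{negatively regression dependent} (NRD), \emph{negatively left-tail dependent} (NLTD) and \emph{negatively right-tail dependent} (NRTD). We determine how far this extends. For every draw, even one that reacts to earlier results, and all winning probabilities strictly between $0$ and $1$, we prove that NRD and NLTD are each equivalent to $\bm S$ being a uniformly random permutation. Such a tournament follows a prescribed bracket with probability at most
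$$
  2^{n-2}\Big/\prod_{k=1}^{\ell}\binom{2^k}{2^{k-1}}=2^{-n+O(\log^2 n)},
$$
and we construct a draw for equally strong players that attains this bound. For equally strong players, an exponentially small bound holds even if NRD or NLTD is required only when conditioning on a single score. We also characterize NRTD, and show that $\bm S$ is neither NRTD nor \emph{negatively associated} if the bracket is divided into $k$ equal sections, $4\le k\le n/2$, with one fixed seed in each and the other players placed uniformly at random.
\medskip

\noindent \textbf{MSC2000 subject classification}: Primary 62H05; Secondary 60E15
\end{abstract}

\section{Introduction}

\subsection{Negative dependence}

Negative dependence can be expressed through covariance inequalities or through the monotonicity of conditional distributions. We recall the notions of both kinds that are needed below.

All random vectors in this paper take finitely many values, and we condition only on events of positive probability. Write $[n]=\{1,\ldots,n\}$ and $\bm X_J=(X_j, j\in J)$, and let $[\bm X|A]$ have the conditional distribution of $\bm X$ given $A$. Inequalities between vectors are componentwise, and monotonicity is understood weakly. The relation $\bm X\gest\bm Y$ means that $\E[\psi(\bm X)]\ge\E[\psi(\bm Y)]$ for every increasing $\psi$. It holds if and only if the two vectors can be coupled so that $\bm X\ge\bm Y$ \citep[Theorem 6.B.1]{SS07}.

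\begin{definition}
{\rm \citep{JP83}}\ \ The vector $\bm X=(X_1,\ldots,X_n)$ is negatively associated {\rm (NA)} if ${\rm Cov}(\psi_1(\bm X_I),\psi_2(\bm X_J))\le 0$ for all disjoint $I,J\subset[n]$ and all increasing $\psi_1,\psi_2$. It is negatively orthant dependent {\rm (NOD)} if $\P(\bm X\le\bm x)\le\prod_i\P(X_i\le x_i)$ and $\P(\bm X>\bm x)\le\prod_i\P(X_i>x_i)$ for all $\bm x$.
\end{definition}

\begin{definition}
{\rm \citep{DR98}}\ \ The vector $\bm X$ is {\rm NRD}, {\rm NLTD} or {\rm NRTD} if, respectively,
\begin{align*}
 [\bm X_I|\bm X_J=\bm x_J] &\gest [\bm X_I|\bm X_J=\bm x_J^\ast],\\
 [\bm X_I|\bm X_J\le\bm x_J] &\gest [\bm X_I|\bm X_J\le\bm x_J^\ast],\\
 [\bm X_I|\bm X_J\ge\bm x_J] &\gest [\bm X_I|\bm X_J\ge\bm x_J^\ast]
\end{align*}
for all disjoint $I,J\subset[n]$ and all $\bm x_J\le\bm x_J^\ast$. When this is required only for $|J|=1$, we write ${\rm NRD}_1$, ${\rm NLTD}_1$ and ${\rm NRTD}_1$.
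\end{definition}

Replacing $\bm X$ by $-\bm X$ preserves NRD and interchanges NLTD and NRTD. NA implies NOD, and ${\rm NRD}_1$ implies ${\rm NLTD}_1$ \citep[Chapter 5]{BP81}. On the other hand, \citet{SH26} recently showed that NRD implies none of NLTD, NRTD and NA.

We call $\bm X$ a \emph{random rearrangement} if all of its possible values are rearrangements of one vector. It is \emph{uniform} if all rearrangements of that vector are equally likely. We shall use the following result of \citet[Lemma 3.3]{SZH26}:
\begin{equation}\label{eq-szh}
  \hbox{a uniform random rearrangement is NRD, NLTD and NRTD.}
\end{equation}

\subsection{Tournaments}
\label{subsect-1.2}

There are $n=2^\ell$ players, where $\ell\ge2$. In each of $\ell$ rounds the remaining players are paired and the losers leave. The \emph{draw} is the rule that selects the pairings. It may be randomized and may use everything that happened in earlier rounds. Given the past and the current pairing, the matches are independent, and $i$ beats $j$ with probability $p_{ij}=1-p_{ji}$. We assume throughout that
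$$
  0<p_{ij}<1,\qquad i\ne j,
$$
and speak of \emph{equal strength} when all $p_{ij}=1/2$. The score $S_i$ is the number of wins of player $i$. The vector $\bm S=(S_1,\ldots,S_n)$ is a random rearrangement: one player has score $\ell$, and $n/2^{h+1}$ players have score $h$ for $0\le h<\ell$. The number of such vectors is
$$
  N_n=\prod_{k=1}^{\ell}\binom{2^k}{2^{k-1}}.
$$

A \emph{bracket} is a sequence of partitions $\mathcal P_0,\ldots,\mathcal P_\ell$ of $[n]$ in which $\mathcal P_0$ consists of singletons and each block of $\mathcal P_h$ is the union of two blocks of $\mathcal P_{h-1}$. The tournament \emph{follows} the bracket if, for all $h$, each match of round $h$ is played inside a block of $\mathcal P_h$. We distinguish three kinds of draws.

(1)\ A \emph{completely random draw} chooses a uniformly random pairing in each round.

(2)\ A \emph{non-random draw} always follows the same bracket.

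(3)\ A draw \emph{made in advance} chooses a bracket from some distribution before play begins, and then follows it. Seeded draws are of this kind.

\subsection{Motivation}

The known positive results concern players of equal strength and draws of the first two kinds. \citet{MR23} proved that $\bm S$ is NA for the completely random draw and NOD for a non-random draw. \citet{SZH26} deduced from \eqref{eq-szh} that the completely random draw also gives NRD, NLTD and NRTD. For a non-random draw they established NA and NRTD, and showed by a four-player example that NRD and NLTD can fail. Both papers contain four-player counterexamples with unequal strengths.

As \citet{MR23} remark with reference to Wimbledon, real draws are often only partly random. Two questions therefore arise. How much of the randomness of the draw is needed for NRD and NLTD? And do NA and NRTD, which hold at both extremes, hold in between?

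For the first question, we show that NRD or NLTD forces $\bm S$ to be uniform and the players to be of equal strength (Theorem \ref{th-rigid}). Hence \eqref{eq-szh} already accounts for every knockout tournament with either property. The draw itself need not be completely random, and we find exactly the largest probability with which it can follow a prescribed bracket (Theorem \ref{th-exact}). This probability is about $2^{-n}$, compared with $2^{n-1}/n!$ for the completely random draw. With equal strength, even ${\rm NLTD}_1$ makes it exponentially small (Theorem \ref{th-one}).

The answer to the second question is negative (Theorems \ref{th-connected} and \ref{th-seed}). In particular, a seeded draw with equal strength can be NOD without being NA. \citet{MR23} had proposed the non-random draw as an example of this phenomenon, before \citet{SZH26} showed that it is NA.

Section \ref{sect-2} proves two converses to \eqref{eq-szh}, describing the random rearrangements that are NRD and those that are NRTD. Section \ref{sect-3} treats tournaments.

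\section{Random rearrangements}
\label{sect-2}

In this section $n$ is arbitrary and $\bm X$ is a random rearrangement. After a strictly increasing change of scale, we may assume that its entries are integers. For an integer $t$, put
$$
  W_t=\{i: X_i\ge t\},\qquad \bm X\wedge t=(\min\{X_1,t\},\ldots,\min\{X_n,t\}),
$$
and define $\bm X\vee t$ similarly with maxima. The size of $W_t$ is not random. We abbreviate $(B\backslash\{a\})\cup\{b\}$ to $B-a+b$. Our starting point is the standard fact that a conserved sum turns a stochastic inequality into an equality.

\begin{lemma}\label{le-equal}
Let $\bm U\gest\bm V$, and let $\phi$ be an increasing function such that $\sum_i\phi(U_i)$ and $\sum_i\phi(V_i)$ are equal to the same constant. Then there is a coupling in which $\bm U\ge\bm V$ and $\phi(U_i)=\phi(V_i)$ for all $i$.
\end{lemma}

\begin{proof}
In any coupling with $\bm U\ge\bm V$, the terms $\phi(U_i)-\phi(V_i)$ are nonnegative and add up to zero.
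\end{proof}

\begin{definition}
A random rearrangement $\bm X$ is consistent if, for all $t$ and $J$, the vectors $\bm X_J$ and $\bm X\wedge t$ are conditionally independent given $J\subset W_t$.
\end{definition}

For a tournament, consistency says that the prospects of a group of surviving players do not depend on who else has survived, or on when the others were eliminated. Related conditions serve as hypotheses in \citet[Theorem 3]{MR23} and \citet[Lemma 3.8]{SZH26}. Here the condition turns out to be necessary.

Suppose that $\bm X$ is consistent. For a possible value $B$ of $W_t$, let $Q_B$ be the distribution of $[\bm X_B|W_t=B]$. Taking $J=B$ gives
\begin{equation}\label{eq-factor}
  \P(\bm X=\bm x)=\P(\bm X\wedge t=\bm x\wedge t)\,Q_B(\bm x_B)\quad\hbox{if } \{i:x_i\ge t\}=B.
\end{equation}
Next, let $a\in B$ and $b\notin B$, and suppose that $B-a+b$ is also a possible value of $W_t$. Taking $J=B-a$ shows that $Q_B$ and $Q_{B-a+b}$ have the same marginal on $B-a$. These coordinates determine the remaining one, because the multiset of entries that are at least $t$ is fixed. Hence
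\begin{equation}\label{eq-rename}
  Q_{B-a+b}\ \hbox{is obtained from}\ Q_B\ \hbox{by renaming coordinate $a$ as $b$.}
\end{equation}

\begin{lemma}\label{le-cons}
Let $\bm X$ be a random rearrangement that is {\rm NRD} or {\rm NRTD}. Then $\bm X$ is consistent and, for every $t$, the possible values of $W_t$ are the bases of a matroid.
\end{lemma}

\begin{proof}
If $\bm X$ is NRTD and $\bm x_J\ge t$, apply Lemma \ref{le-equal} to the coordinates outside $J$ with $\phi(x)=\min\{x,t\}$. It shows that $\bm X\wedge t$ has the same distribution given $\bm X_J\ge\bm x_J$ as given $J\subset W_t$. Consistency follows by inclusion--exclusion.

If $\bm X$ is NRD, we show by induction on $|J|$ that
\begin{equation}\label{eq-ind}
 [\bm X\wedge t\,|\,\bm X_J=\bm x_J]\stackrel{d}{=}[\bm X\wedge t\,|\,J\subset W_t],\qquad \bm x_J\ge t.
\end{equation}
This is trivial for $J=\emptyset$. Let $J=K+j$ with $j\notin K$. By Lemma \ref{le-equal}, the distribution of $[\bm X\wedge t\,|\,\bm X_K=\bm x_K,X_j=v]$ is the same for all possible $v\ge t$, so it equals that of $[\bm X\wedge t\,|\,\bm X_K=\bm x_K,X_j\ge t]$. The event $\{X_j\ge t\}$ is determined by $\bm X\wedge t$. Conditioning the identity \eqref{eq-ind} for $K$ on this event therefore gives the identity for $J$.

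Now let $A$ and $B$ be possible values of $W_t$, let $b\in B\backslash A$, and put $K=A\cap B$. Choose a possible value $\bm x$ of $\bm X$ with $\{i:x_i\ge t\}=A$. We claim that there is a possible value $\bm z$ with
$$
  z_i\ge t\ \hbox{ for } i\in K+b,\qquad z_i\le x_i\ \hbox{ for } i\notin K+b.
$$
In the NRTD case, use the monotone coupling between the conditionings $K\subset W_t$ and $K+b\subset W_t$. In the NRD case, \eqref{eq-ind} shows that $W_t=B$ is possible given $\bm X_K=\bm x_K$, so $X_b=v$ is then possible for some $v\ge t>x_b$. Use the monotone coupling between the conditionings $(\bm X_K,X_b)=(\bm x_K,x_b)$ and $(\bm X_K,X_b)=(\bm x_K,v)$. This proves the claim.

The set $\{i:z_i\ge t\}$ has $|A|$ elements, so it is $A-a+b$ for some $a\in A\backslash B$. Thus the complements of the possible values of $W_t$ satisfy the basis exchange axiom. The possible values themselves are the bases of the dual matroid \citep[Sections 1.2 and 2.1]{Oxl11}.
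\end{proof}

Let $G_t$ be the graph on $[n]$ in which $a$ and $b$ are adjacent if two possible values of $W_t$ have symmetric difference $\{a,b\}$. The next proof composes the renamings \eqref{eq-rename} along a closed path, an idea similar to the projectivities of \citet{Jos02}.

\begin{lemma}\label{le-swap}
Let $\bm X$ be a random rearrangement that is {\rm NRD} or {\rm NRTD}, and let $C$ be a component of $G_t$. Then $|W_t\cap C|$ is constant. Moreover, $\P(\bm X=\bm x)$ is unchanged when two entries $x_i,x_j\ge t$ with $i,j\in C$ are interchanged.
\end{lemma}

\begin{proof}
Fix a basis $B$ of the matroid in Lemma \ref{le-cons}. Let $G_{t,B}$ be the subgraph of $G_t$ on $[n]$ that joins $a\in B$ to $b\notin B$ when $B-a+b$ is a basis, and let $D$ be a component of $G_{t,B}$. Each $b\notin B$ forms a circuit with its neighbours. So $B\cap D$ spans $D$, and $B\backslash D$ spans $[n]\backslash D$. Every basis therefore has at most $|B\cap D|$ elements in $D$ and at most $|B\backslash D|$ outside, and equality must hold. In particular, no edge of $G_t$ leaves $D$. Hence $G_{t,B}$ and $G_t$ have the same components, and the first assertion follows.

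Suppose that distinct $a,a'\in B$ have a common neighbour $b$ in $G_{t,B}$. Apply \eqref{eq-rename} along
$$
  B\ \longrightarrow\ B-a+b\ \longrightarrow\ B-a'+b\ \longrightarrow\ B.
$$
The three steps rename $a$ as $b$, then $a'$ as $a$, and finally $b$ as $a'$. So $Q_B$ is invariant under the transposition of $a$ and $a'$. Since $C$ is connected in $G_{t,B}$, such transpositions generate all permutations of $B\cap C$. The second assertion now follows from \eqref{eq-factor}.
\end{proof}

Since $\{i:-X_i\ge 1-t\}$ is the complement of $W_t$, the graph of $-\bm X$ at level $1-t$ is again $G_t$. For an NRD vector we may thus use the lemmas in both directions.

\begin{theorem}\label{th-nrd}
A random rearrangement $\bm X$ is {\rm NRD} if and only if $[n]$ can be partitioned into sets $C$ such that the subvectors $\bm X_C$ are independent random rearrangements, each of which either is uniform, or is {\rm NRD} and has only two distinct entries.
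\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq-szh}, because the stochastic order is preserved under independent products. Assume that $\bm X$ is NRD.

(1)\ Let $C$ be a component of $G_t$, and suppose that $\P(X_k\ge s)>0$ and $\P(X_{k'}<s)>0$ for some $k,k'\in C$. We claim that $C$ is connected in $G_s$. The case $s=t$ is trivial and, passing to $-\bm X$ if necessary, we may assume $s>t$. Let $\{a,b\}$ be an edge of $G_t$ with $\P(X_a\ge s)>0$, arising from sets $B\ni a$ and $B-a+b$. By consistency with $J=\{a\}$, the event $X_a\ge s$ has positive probability under $Q_B$. By \eqref{eq-rename}, $\{a,b\}$ is then an edge of $G_s$, and $\P(X_b\ge s)>0$. Starting from $k$ and moving along the edges of $G_t$ proves the claim.

(2)\ Suppose that a component of $G_t$ and a component of $G_s$, both of size at least two, share an element $k$. Then $X_k$ takes values on both sides of each of the two levels, so the components coincide by (1). Hence the components of size at least two of all the graphs $G_t$, together with the remaining singletons, partition $[n]$. Each part $C$ is a union of components of $G_s$ for every $s$. By Lemma \ref{le-swap}, all the numbers $|W_s\cap C|$ are constant, so $\bm X_C$ is a random rearrangement.

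(3)\ Let $K+j\subset C$ with $j\notin K$. The vector $[\bm X_{[n]\backslash C}|\bm X_K=\bm x_K,X_j=v]$ is stochastically decreasing in $v$ and has a constant sum. By Lemma \ref{le-equal}, its distribution does not depend on $v$. Induction on $|K|$ shows that $\bm X_{[n]\backslash C}$ is independent of $\bm X_C$. As this holds for every part, the parts are independent. Each of them is NRD.

(4)\ Suppose that $\bm X_C$ has three distinct entries, and let $v$ be an entry that is neither the smallest nor the largest. By (1), $C$ is connected in both $G_v$ and $G_{v+1}$. By Lemma \ref{le-swap} for $\bm X$ and $-\bm X$, the probability of $\bm x$ is unchanged by interchanging two entries in $C$ that are both at least $v$ or both at most $v$. Entries $u<v<w$ can be treated by three such steps,
$$
  (u,v,w)\to(v,u,w)\to(w,u,v)\to(w,v,u).
$$
So any two entries in $C$ can be interchanged, and $\bm X_C$ is uniform.
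\end{proof}

For instance, a random ranking of $n\ge3$ objects that gives positive probability to all $n!$ orders is NRD only if it is uniform. The NRTD property is less restrictive, and can be checked one level at a time.

\begin{theorem}\label{th-nrtd}
A random rearrangement $\bm X$ is {\rm NRTD} if and only if
\begin{itemize}
\item[{\rm (i)}] $\bm X$ is consistent, and
\item[{\rm (ii)}] for every $t$ and every possible value $B$ of $W_t$, the indicator vector $(1_{\{i\in W_{t+1}\}}, i\in B)$ is {\rm NRTD} given $W_t=B$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\bm X$ be NRTD. Lemma \ref{le-cons} gives (i). For $J\subset B$ and $t\le\bm x_J\le\bm x_J^\ast\le t+1$, Lemma \ref{le-equal} couples the conditionings $\bm X_J\ge\bm x_J$ and $\bm X_J\ge\bm x_J^\ast$ so that the coordinates outside $J$ are ordered and the two sets $W_t$ coincide. Conditioning this coupling on $W_t=B$ gives (ii).

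Conversely, assume (i) and (ii). Thresholds can be raised one unit at a time. So let $\bm s$ be an integer vector, $j\in[n]$ and $t=s_j$, and put $E=\{\bm X\ge\bm s\}$ and $E'=E\cap\{X_j\ge t+1\}$. It suffices to couple $[\bm X|E]$ and $[\bm X|E']$ so that the first dominates the second outside $j$. Let $J=\{k:s_k\ge t\}$ and $K=\{k:s_k>t\}$.

Each of $E$ and $E'$ is the intersection of $\{\bm X\wedge t\ge\bm s\wedge t\}$, on which $J\subset W_t$, with an event determined by $\bm X_J$. By (i), $\bm X\wedge t$ has the same distribution given $E$ as given $E'$. Give it the same value in both copies and condition on this value, with $W_t=B$, say.

By (i) at level $t+1$, the conditional probability of $\bm X_K\ge\bm s_K$ given $\bm X\wedge(t+1)$ is a constant multiple of $1_{\{K\subset W_{t+1}\}}$. Together with \eqref{eq-factor}, this shows that the two copies of $W_{t+1}$ are distributed as
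$$
  [W_{t+1}\,|\,W_t=B,\ K\subset W_{t+1}]\quad\hbox{and}\quad[W_{t+1}\,|\,W_t=B,\ K+j\subset W_{t+1}].
$$
By (ii), they can be coupled as sets $A$ and $A'$ with $A'-j\subset A$. So either $A'=A$, or $A'=A-a+j$ with $a\in A\backslash K$ and $j\notin A$. Given these sets, the remaining coordinates have distributions $Q_A$ and $Q_{A'}$, each conditioned on $\bm X_K\ge\bm s_K$. If $A'=A$, take the two copies equal. Otherwise, by \eqref{eq-rename}, we may obtain the second copy from the first by interchanging the entries $X_a>t$ and $X_j=t$. No coordinate other than $j$ increases.
\end{proof}

\section{Knockout tournaments}
\label{sect-3}

From now on $W_h=\{i:S_i\ge h\}$ is the set of winners of round $h$, and $W_0=[n]$.

\subsection{Knockout tournaments with a general draw}

The four-player case already shows how little freedom NLTD leaves.

\begin{example}
Take four players of equal strength, and let $q_j$ be the probability that player $1$ meets player $j$ in the first round. Then $\P(S_j=2,S_1=1)=(1-q_j)/8$, so
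$$
  \P(S_j=2|S_1\le0)=\frac{1+q_j}{4},\qquad \P(S_j=2|S_1\le1)=\frac13.
$$
Thus ${\rm NLTD}_1$ requires $q_j\ge1/3$ for $j=2,3,4$. Since $q_2+q_3+q_4=1$, the draw must be completely random. \qed
\end{example}

With more players, it is the distribution of the scores that is forced.

\begin{theorem}\label{th-rigid}
Consider a knockout tournament with $n=2^\ell\ge4$ players, any draw and any $p_{ij}\in(0,1)$. The following are equivalent: {\rm (1)} $\bm S$ is {\rm NRD}; {\rm (2)} $\bm S$ is {\rm NLTD}; {\rm (3)} $\bm S$ is uniform. If they hold, the players are of equal strength.
\end{theorem}

\begin{proof}
By \eqref{eq-szh}, (3) implies (1) and (2). Assume (1) or (2), so that $-\bm S$ is NRD or NRTD. Every player $i$ is the champion with some probability $\pi_i>0$. The set $\{i:-S_i\ge1-\ell\}$ consists of all players but the champion, so the corresponding graph is complete. By Lemma \ref{le-swap}, the scores of the other players are uniformly arranged given the champion. That is, $\P(\bm S=\bm x)$ is proportional to $\pi_c$, where $x_c=\ell$.

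In particular, any two players can be the finalists, and conditioning on this event gives
$$
   p_{ij}=\frac{\pi_i}{\pi_i+\pi_j}.
$$
Now condition on the semifinalists being any four players $a,b,c,d$, and consider the ratio of the probabilities that the finalists are $\{a,b\}$ and $\{c,d\}$. By the form of the distribution of $\bm S$, it is $(\pi_a+\pi_b)/(\pi_c+\pi_d)$. On the other hand, both events are impossible if $a$ meets $b$ in a semifinal, while under each of the other two pairings their probabilities have ratio $\pi_a\pi_b/(\pi_c\pi_d)$. Equating the two ratios, we get
$$
  \frac1{\pi_a}+\frac1{\pi_b}=\frac1{\pi_c}+\frac1{\pi_d}.
$$
The same identity holds with $b$ and $c$ interchanged, so $\pi_b=\pi_c$. Hence all $\pi_i$ are equal, $\bm S$ is uniform, and all $p_{ij}=1/2$.
\end{proof}

Some assumption on the $p_{ij}$ is needed here. If the draw and all results are deterministic, then $\bm S$ is constant and trivially NRD.

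For NRTD, Theorem \ref{th-nrtd} gives a criterion valid for every draw. It simplifies when the \emph{first-round graph}, which joins two players if they can meet in the first round, is connected. In that case the later rounds must imitate a completely random draw.

\begin{theorem}\label{th-connected}
Consider a knockout tournament with $n=2^\ell\ge4$ players, any $p_{ij}\in(0,1)$, and a draw whose first-round graph is connected. Then $\bm S$ is {\rm NRTD} if and only if the indicator vector of $W_1$ is {\rm NRTD} and $[\bm S_B|W_1=B]$ is uniform for every possible $B$. In this case the players are of equal strength.
\end{theorem}

\begin{proof}
Either player can win a first-round match, so the first-round graph is a subgraph of $G_1$. Thus $G_1$ is connected. Necessity follows from Lemma \ref{le-swap} with $t=1$ and Theorem \ref{th-nrtd}(ii) with $t=0$.

Conversely, under the stated conditions, for every $t\ge1$ the scores in $W_t$ are uniformly arranged given $\bm S\wedge t$. Hence $\bm S$ is consistent. Condition (ii) of Theorem \ref{th-nrtd} holds by assumption for $t=0$, and by \eqref{eq-szh} for $t\ge1$. So $\bm S$ is NRTD.

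Finally, connectedness implies that no two players $i,j$ are always paired in the first round. So both can belong to $W_1$. By uniformity they can then be the finalists, and each is equally likely to win the final. Therefore $p_{ij}=1/2$.
\end{proof}

\subsection{Knockout tournaments with a favoured bracket}

Fix a bracket $\mathcal P_0,\ldots,\mathcal P_\ell$, and let $F$ be the event that the tournament follows it. The number $\P(F)$ measures how close the draw comes to a non-random one. Put
$$
  \beta_n=\frac{2^{n-2}}{N_n}.
$$
Thus $\beta_4=1/3$ and $\beta_8=8/105$. Since $\binom{2m}{m}$ is of order $4^m/\sqrt m$, we have $\beta_n=2^{-n+\ell^2/4+O(\ell)}$.

\begin{theorem}\label{th-exact}
Let $n=2^\ell\ge4$.
\begin{itemize}
\item[{\rm (1)}] For any draw and any $p_{ij}\in(0,1)$, if $\bm S$ is {\rm NRD} or {\rm NLTD}, then $\P(F)\le\beta_n$.
\item[{\rm (2)}] For players of equal strength, there is a draw with $\P(F)=\beta_n$ for which $\bm S$ is {\rm NRD}, {\rm NLTD} and {\rm NRTD}.
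\item[{\rm (3)}] For players of equal strength, there is a draw made in advance with $\P(F)=2/\binom{n}{n/2}>2^{-n}$ for which $\bm S$ has the same three properties.
\end{itemize}
\end{theorem}

The constructions rest on the solution of the same problem for a single round. Call a distribution $\nu$ on the pairings of $2m$ players \emph{balanced} if, when the pairing is drawn from $\nu$ and all matches are fair, the set of winners is uniform among the $m$-subsets. By \eqref{eq-balanced} below, balanced distributions are weighted versions of the sets of matchings that are $(m-t,t)$-factorisations for every $t$, in the terminology of \citet{BK25}.

\begin{lemma}\label{le-round}
Let $m\ge2$ be even and let $M_0$ be a pairing of $2m$ players. The largest value of $\nu(M_0)$ over all balanced distributions $\nu$ is
$$
   w_m=\binom{m}{m/2}\Big/\binom{2m}{m}.
$$
\end{lemma}

\begin{proof}
Call a set $T$ of players \emph{$M$-closed} if it is a union of pairs of $M$, and let $W$ be the set of winners. Given the pairing $M$, the mean of $(-1)^{|T\cap W|}$ is $(-1)^{|T|/2}$ if $T$ is $M$-closed, and is $0$ otherwise. The means of these functions determine the distribution of $W$, and the uniform distribution on pairings is balanced. Hence $\nu$ is balanced if and only if
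\begin{equation}\label{eq-balanced}
  \nu\{M: T\ \hbox{is $M$-closed}\}=\binom mt\Big/\binom{2m}{2t}\quad\hbox{whenever } |T|=2t.
\end{equation}
Taking an $M_0$-closed set $T$ of size $m$ gives $\nu(M_0)\le w_m$.

For the construction, consider distributions $\nu$ that are invariant under the group $H$ of permutations of the players preserving $M_0$. For these it suffices to check \eqref{eq-balanced} on $M_0$-closed sets. Indeed, the corresponding means determine the joint distribution of the signs $(-1)^{|e\cap W|}$, $e\in M_0$, and so the distribution of the number of pairs of $M_0$ split by $W$. This number determines the $H$-orbit of $W$.

Let $K_t(M)$ be the number of sets of size $2t$ that are both $M_0$-closed and $M$-closed. The group $H$ is transitive on the $\binom mt$ $M_0$-closed sets of size $2t$, and $K_t=K_{m-t}$ by complementation. So an $H$-invariant $\nu$ is balanced as soon as
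\begin{equation}\label{eq-Kt}
  \E_\nu[K_t]=a_t:=\frac{\binom mt^2}{\binom{2m}{2t}}=\frac{\binom{2t}{t}\binom{2m-2t}{m-t}}{\binom{2m}{m}},\qquad 0\le t\le m/2.
\end{equation}
Put $r_t=a_t-w_m\binom mt$. For $t<m/2$ we have $\binom m{t+1}\ge\binom mt$ and
$$
  \frac{a_{t+1}}{a_t}=\frac{2-1/(t+1)}{2-1/(m-t)}\le1.
$$
Therefore
\begin{equation}\label{eq-r}
  1-w_m=r_0\ge r_1\ge\cdots\ge r_{m/2}=0.
\end{equation}

For $0\le k<m/2$, define an $H$-invariant distribution $\nu_k$ as follows. Choose $k$ pairs of $M_0$ uniformly, and then a uniform permutation $\sigma$ of these pairs. Divide the pairs of $M_0$ into classes, one for each cycle of $\sigma$ and one consisting of the other $m-k$ pairs. Finally, choose $M$ uniformly among the pairings for which these classes are the components of the multigraph $M_0\cup M$. Such pairings exist, since the pairs of a class can be linked into one alternating cycle.

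A set is closed for both $M_0$ and $M$ exactly when it is a union of classes. If it has $t\le m/2$ pairs, it cannot contain the class of size $m-k>m/2$. So $K_t$ counts the $t$-subsets of the $k$ chosen pairs that are invariant under $\sigma$. When $t\le k$, each of the $\binom kt$ subsets is invariant with probability $1/\binom kt$. Thus $\E_{\nu_k}[K_t]=1_{\{t\le k\}}$ for $t\le m/2$. By \eqref{eq-r},
$$
  \nu=w_m\delta_{M_0}+\sum_{k=0}^{m/2-1}(r_k-r_{k+1})\,\nu_k
$$
is a probability distribution, where $\delta_{M_0}$ is the point mass at $M_0$. It satisfies $\E_\nu[K_t]=w_m\binom mt+r_t=a_t$ for $t\le m/2$, which is \eqref{eq-Kt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-exact}]
Let $m_h=n/2^h$ be the number of matches in round $h$, and write $\mathcal W_h=(W_0,\ldots,W_h)$. The vector $\bm S$ is uniform if and only if, for each $h$, the set $W_h$ is a uniform $m_h$-subset of $W_{h-1}$ given $\mathcal W_{h-1}$.

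Let $F_h$ be the event that the first $h$ rounds follow the bracket. Let $C_h$ be the event that, for every $k\le h$, the set $W_k$ has exactly one player in each block of $\mathcal P_k$. Then $F_h\subset C_h$ and $F=F_{\ell-1}$. On $C_{h-1}$ the partition $\mathcal P_h$ induces a pairing $M_h$ of $W_{h-1}$. If $\bm S$ is uniform, then
\begin{equation}\label{eq-C}
  \P(C_{\ell-2})=\prod_{h=1}^{\ell-2}\frac{2^{m_h}}{\binom{2m_h}{m_h}}=\frac{2^{n-4}}{N_n/12}=3\beta_n.
\end{equation}

(1)\ By Theorem \ref{th-rigid}, $\bm S$ is uniform and all matches are fair. Condition on a value of $\mathcal W_{\ell-2}$ in $C_{\ell-2}$, and let $q$ be the conditional probability that the semifinal pairing is $M_{\ell-1}$. Two players paired by $M_{\ell-1}$ both reach the final with probability $(1-q)/4$. By uniformity this equals $1/6$, so $q=1/3$. Now \eqref{eq-C} gives $\P(F)\le\beta_n$.

(2)\ We define the pairings of rounds $h=1,\ldots,\ell-1$ successively so that
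\begin{itemize}
\item[(a)] given $\mathcal W_{h-1}$, the pairing of round $h$ has a balanced distribution;
\item[(b)] $\P(F_h|\mathcal W_{h-1})=w_{m_h}$ on $C_{h-1}$.
\end{itemize}
For $h=1$, use the distribution in Lemma \ref{le-round} with $M_0=M_1$. Let $h\ge2$ and $m=m_h$. By (a) and (b) for round $h-1$ and Bayes' formula, on $C_{h-1}$ we have
$$
  \P(F_{h-1}|\mathcal W_{h-1})=w_{2m}\,2^{-2m}\binom{4m}{2m}=4^{-m}\binom{2m}{m}=:g_m.
$$
The elementary bounds $\binom{2m}{m}\ge4^m/(2\sqrt m)$, $\binom m{m/2}\le2^{m-1}$ and $2m\le2^m$ give
$$
  w_m\le\frac{\sqrt m}{2^m}\le\frac1{2\sqrt m}\le g_m.
$$

Outside $C_{h-1}$, use a uniform pairing. On $C_{h-1}$, write the distribution in Lemma \ref{le-round} with $M_0=M_h$ as $\nu=w_m\delta_{M_h}+(1-w_m)\nu'$, where $\nu'(M_h)=0$. If $F_{h-1}$ has occurred, toss an independent coin with success probability $w_m/g_m$, and use $M_h$ in case of success. In all other cases, draw the pairing from $\nu'$. Given $\mathcal W_{h-1}$, a success occurs with probability $w_m$. So the pairing has distribution $\nu$, and (a) and (b) hold.

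By (a) and the fairness of the final, $\bm S$ is uniform, and \eqref{eq-szh} applies. By (b) and \eqref{eq-C}, $\P(F)=w_2\,\P(C_{\ell-2})=\beta_n$, since $w_2=1/3$.

(3)\ Build a random bracket level by level before play. At level $h\le\ell-1$, if the partitions built so far are $\mathcal P_0,\ldots,\mathcal P_{h-1}$, pair the current blocks by the distribution in Lemma \ref{le-round} that favours $\mathcal P_h$. Otherwise pair them uniformly. Each current block supplies exactly one player to $W_{h-1}$. So, given the earlier partitions and results, the pairing of round $h$ is balanced. Hence $\bm S$ is uniform, and the product telescopes:
\[
  \P(F)=\prod_{h=1}^{\ell-1}\frac{\binom{m_h}{m_h/2}}{\binom{2m_h}{m_h}}=\frac{2}{\binom n{n/2}}. \qedhere
\]
\end{proof}

\begin{remark}
By Theorem \ref{th-exact}(1), a draw made in advance must use at least $1/\beta_n=2^{n-O(\log^2n)}$ different brackets if $\bm S$ is to be {\rm NRD} or {\rm NLTD}. With equal strength, $N_n<4^n$ brackets suffice. Indeed, the uniform distribution of $\bm S$ is a mixture of the distributions given by single brackets, and Carath\'eodory's theorem applies in dimension $N_n-1$. We have not determined the least number of brackets, nor the exact maximum of $\P(F)$ among draws made in advance.
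\end{remark}

The counterexample of \citet[Example 3.6]{SZH26} conditions on one score only. The next theorem shows that this simplest kind of failure also persists unless every bracket has exponentially small probability.

\begin{theorem}\label{th-one}
Consider a knockout tournament with $n=2^\ell\ge4$ players of equal strength and any draw. If $\bm S$ is ${\rm NRD}_1$ or ${\rm NLTD}_1$, then
$$
  \P(F)\le\prod_{h=1}^{\ell-1}\big(2-2^{-h}\big)^{-n/2^{h+1}}\le2^{1-cn},
$$
where $c=\sum_{h\ge1}2^{-h-1}\log_2(2-2^{-h})=0.364\ldots$
\end{theorem}

\begin{proof}
It suffices to treat ${\rm NLTD}_1$. Fix $1\le h\le\ell-1$, and put $L_h=\{i:S_i=h\}$. Whatever the draw, equal strength gives
$$
  \P(S_i=h|S_i\le h)=\rho_h:=\frac1{2^{h+1}-1}.
$$
Let $I=[n]-i$. The distribution of $[\bm S_I|S_i\le h]$ is a mixture of those of $[\bm S_I|S_i\le h-1]$ and $[\bm S_I|S_i=h]$, and it is dominated by the former. Hence it dominates the latter. By Lemma \ref{le-equal} with $\phi(x)=\max\{x,h\}$, this domination has a coupling that leaves $\bm S\vee h$ unchanged. In this coupling, a player with score $h$ in the smaller vector also has score $h$ in the larger one. So, for $K\subset I$ and $y_i=h$,
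$$
  \P(\bm S\vee h=\bm y,\ K\subset L_h\,|\,S_i=h)\le\P(\bm S\vee h=\bm y,\ K\subset L_h\,|\,S_i\le h).
$$
Equivalently,
$$
  \P(\bm S\vee h=\bm y,\ K+i\subset L_h)\le\rho_h\,\P(\bm S\vee h=\bm y,\ K\subset L_h).
$$
Let $\bm x$ be a score vector. Take $\bm y=\bm x\vee h$, and add the $n/2^{h+1}$ players with $x_i=h$ to $K$ one at a time. This yields
$$
  \P\big(\bm S\vee(h-1)=\bm x\vee(h-1)\big)\le\rho_h^{n/2^{h+1}}\,\P(\bm S\vee h=\bm x\vee h).
$$
The vector $\bm S\vee(\ell-1)$ records only the champion. Therefore
$$
  \P(\bm S=\bm x)\le2^{-\ell}\prod_{h=1}^{\ell-1}\rho_h^{n/2^{h+1}}.
$$
At most $2^{n-1}$ score vectors can occur on $F$, and counting all wins gives $n-1=\ell+\sum_{h=1}^{\ell-1}hn/2^{h+1}$. So $\P(F)\le\prod_{h=1}^{\ell-1}(2^h\rho_h)^{n/2^{h+1}}$, which is the first inequality. The second holds because the terms with $h\ge\ell$ contribute at most $1/n$ to $c$.
\end{proof}

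\subsection{Knockout tournaments with a seeded draw}

Let $k=2^r$ with $2\le k\le n/2$. In the \emph{$k$-seed draw}, a bracket on $n$ positions is divided into its $k$ blocks of size $n/k$, called sections. Each of $k$ seeded players has a fixed position, one in each section. The other $n-k$ players are assigned uniformly at random to the remaining positions. The next theorem shows that such a draw can lose both of the properties shared by the completely random and the non-random draw.

\begin{theorem}\label{th-seed}
Consider the $k$-seed draw with $n=2^\ell\ge8$ players, $2\le k\le n/2$, and any $p_{ij}\in(0,1)$. Then $\bm S$ is not {\rm NRD}, {\rm NLTD} or {\rm NRTD}. If $k\ge4$, then $\bm S$ is not {\rm NA}. If the players are of equal strength, then $\bm S$ is nevertheless {\rm NOD}.
\end{theorem}

\begin{proof}
Every seed can meet every unseeded player in the first round, so the first-round graph is connected. Suppose that $\bm S$ is NRTD. By Theorem \ref{th-connected}, all matches are fair and, for any two players $i$ and $j$,
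$$
  \P(i,j\in W_2\,|\,i,j\in W_1)=\frac{(n/4)(n/4-1)}{(n/2)(n/2-1)}<\frac14.
$$
But two seeds in opposite halves cannot meet before round $\ell\ge3$, so for them this probability is $1/4$. Hence $\bm S$ is not NRTD. By Theorem \ref{th-rigid} and \eqref{eq-szh}, it is not NRD or NLTD either.

Now let $k\ge4$ and $h=\ell-r$, so that $W_h$ is the set of section winners. Choose two sections whose winners meet in round $h+1$. Let $B$ consist of two unseeded players $a,b$ and the $k-2$ seeds outside these two sections. Consider the events
$$
  D=\{S_i<h\ \hbox{for all } i\notin B\}=\{W_h=B\},\qquad U=\{S_a>h,\ S_b>h\}.
$$
We have $\P(D)>0$, since $a$ and $b$ can be drawn into the two chosen sections. We have $\P(U)>0$, since they can be drawn into opposite halves and both reach the final, and $\ell-1>h$. On $D$, however, $a$ and $b$ must be the winners of the two chosen sections, so they meet in round $h+1$. Thus $D\cap U=\emptyset$ and
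$$
  {\rm Cov}(1-1_D,\,1_U)=\P(D)\,\P(U)>0.
$$
As $1-1_D$ is increasing in $\bm S_{[n]\backslash B}$ and $1_U$ is increasing in $\bm S_B$, the vector $\bm S$ is not NA.

Finally, assume equal strength. Given the bracket, $\bm S$ is NOD by \citet[Proposition 3]{MR23}, and its one-dimensional marginals do not depend on the bracket. Averaging the orthant inequalities over the bracket shows that $\bm S$ is NOD.
\end{proof}

\begin{remark}
The argument against {\rm NA} needs at least four sections. We do not know whether the $2$-seed draw with players of equal strength is {\rm NA} for all $n$.
\end{remark}

\end{document}
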